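\documentclass[conference]{IEEEtran}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{cite}

\newcommand{\xor}{\oplus}
\newcommand{\spn}[1]{\langle #1 \rangle}

\newtheorem{defn}{Definition}
\newtheorem{clm}{Claim}
\newtheorem{thm}{Theorem}

\title{A Counting Proof of Throughput-Smoothness\\Trade-offs in Two-User Multicast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source multicasts an ordered packet stream to two users over independent memoryless erasure channels with instantaneous feedback. Joshi, Kochman and Wornell identified the best coding scheme for the second user when the first is served optimally, and evaluated it using an infinite Markov chain. We give a simpler proof, which counts the second user's receptions in three ways and needs no Markov chain. The counts are equalities for their scheme and upper bounds for every linear code that serves the first user optimally, so one calculation gives both the trade-off and its optimality. We recover the published formulas when the second channel is at least as good as the first. When it is worse, the scheme is still optimal, but the published values are too large, and we give the correct ones.
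\end{abstract}

\section{Introduction}
\label{sec:intro}

Many streaming applications can use a packet only after all earlier packets have arrived. When two users share a stream they lose different packets, and a transmission that advances one of them may be premature or useless for the other. Joshi, Kochman and Wornell \cite{jkw} measure this effect by throughput and smoothness. Their central result \cite[Claim~3 and (18)--(19)]{jkw} is the best trade-off for a secondary user, given optimal service to a primary user.

Their proof first restricts the source to three kinds of transmission by an informal exchange argument. It then builds a Markov chain with two infinite rows of states, reduces the balance equations to a second-order recurrence, and treats the recurrent and transient cases separately. We know of no other proof. The longer paper \cite{jkw_long} uses the same reduction and chain for a different smoothness metric.

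Feedback-based coding for two users was studied earlier in \cite{keller, barros, georgiadis}, where packets overheard by one user let a later transmission serve both. The works \cite{sundararajan, fu_rate} track the dimensions of the users' knowledge spaces, and our use of triangular families of combinations is akin to the ``seen packets'' of \cite{sundararajan}. In-order delivery rates of receivers that are slower than the sender are analyzed in \cite{fu_mincut, zarrabian}, and we claim no priority for the value of the throughput in that regime. We also borrow two standard devices from queueing theory: finding idle time by conservation of rate \cite{miyazawa}, and looking back to the last time a queue was empty \cite{loynes}.

Our contribution is a proof that uses only the law of large numbers and dimension counting. The steady-state distribution is replaced by one unknown, the number of slots in which the secondary user is caught up. All channel regimes are handled together, and no reduction to special codes is needed. Section~\ref{sec:primary} gives this proof, and shows that the formulas of \cite{jkw} must be corrected when the secondary channel is the weaker one. Sections~\ref{sec:greedy} and~\ref{sec:general}, which the main proof does not use, apply the counting to the greedy scheme and the finite $(N,M)$ codes of \cite{jkw}.

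\section{Preliminaries}
\label{sec:prelim}

\subsection{System Model}

We use the model of \cite{jkw}. The packets $s_1, s_2, \dots$ are regarded as linearly independent vectors over a field, with addition written $\xor$ and span written $\spn{\cdot}$. A \emph{linear code} sends in slot $t$ a finite linear combination $x_t$ of packets, which may depend on all earlier erasures. User $U_i$ receives $x_t$ with probability $p_i \in (0,1)$, independently across users and slots. Put
\begin{align*}
a &= p_1p_2, & b &= p_1(1-p_2),\\
c &= (1-p_1)p_2, & d &= (1-p_1)(1-p_2).
\end{align*}
Let $V_i(t)$ be the span of what $U_i$ has received by the end of slot $t$. A packet is decoded when it lies in this space.

\subsection{Performance Metrics}

Let $r_i(t)$ be the least index of a packet outside $V_i(t)$, and let $R_i(t) = \dim V_i(t)$. A reception is \emph{innovative} if it increases $R_i$, and is a \emph{burst} if it increases $r_i$. Let $S_i(t)$ be the number of bursts up to slot $t$.

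\begin{defn}[Rates]
The throughput $\tau_i$, smoothness index $\sigma_i$ and innovation rate $\rho_i$ are the constants to which $r_i(n)/n$, $S_i(n)/n$ and $R_i(n)/n$ converge in probability, when such constants exist.
\end{defn}

The first two are the metrics of \cite{jkw}. Since $S_i \le r_i - 1 \le R_i$, we have $\sigma_i \le \tau_i \le \rho_i \le p_i$. Thus $U_i$ is served optimally exactly when $\sigma_i = p_i$.

\subsection{Law of Large Numbers}
\label{subsec:lln}

Consider a sequence of trials, each of which succeeds with probability $q$ given everything revealed before it. Suppose that we select some trials, deciding on each before its outcome is revealed. Then among the first $t$ trials, almost surely,
\[
\#\{\text{selected successes}\} = q \cdot \#\{\text{selected trials}\} + o(t).
\]
This is the strong law for martingales with bounded increments; see \cite{azuma}. The error is $o(n)$ uniformly over $t \le n$, so we may substitute any random time $t \le n$. We write $\simeq$ and $\lesssim$ for relations that hold almost surely up to such an $o(n)$ error.

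\section{Optimal Performance for the Primary User}
\label{sec:primary}

In this section $U_1$ is the primary user.

\subsection{Coding Scheme}

\begin{defn}[Priority Scheme \cite{jkw}]
The source sends $s_{r_1} \xor s_{r_2}$ if $r_2 < r_1$ and $U_2$ has decoded $s_{r_1}$. In every other slot it sends $s_{r_1}$.
\end{defn}

\begin{thm}[Optimal Trade-off]
\label{thm:main}
Let $0 < p_1, p_2 < 1$. The priority scheme has $\tau_1 = \sigma_1 = p_1$, $\rho_2 = \min(p_1,p_2)$ and
\begin{equation}
(\tau_2, \sigma_2) =
\begin{cases}
\left( p_1, \ \dfrac{p_1(c - p_1 b)}{(1-p_1)(1-d)} \right) & \text{if } p_2 \ge p_1, \\[3mm]
\left( \dfrac{p_2 c}{b}, \ \dfrac{p_2 c}{1-d} \right) & \text{if } p_2 < p_1 .
\end{cases}
\label{eqn:main}
\end{equation}
No linear code with $\sigma_1 = p_1$ has a larger $\tau_2$, $\sigma_2$ or $\rho_2$.
\end{thm}

\subsection{Counting Model of Packet Decoding}

\begin{defn}[Rounds]
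Cut time into \emph{rounds}, ending one with each slot that $U_1$ receives. The first reception of $U_2$ in a round, if there is one, is the \emph{opening} of that round.
\end{defn}

\begin{defn}[Clear Slots]
Slot $t$ is \emph{clear} if $r_2(t) > r_1(t-1)$, and $C(t)$ is the number of clear slots up to $t$. A reception of $U_2$ is \emph{idle} if the preceding slot is clear and lies in the same round. A round is \emph{late} if the preceding round ended with a slot that is not clear.
\end{defn}

Thus after a clear slot $U_2$ holds everything up to and including the packet that $U_1$ was waiting for. A round has an opening exactly when its first slot that reaches anyone reaches $U_2$. Whatever the past, this has probability
\[
h = \frac{p_2}{1-d}.
\]

\begin{clm}[Channel Counts]
\label{clm:counts}
For any linear code:
\begin{enumerate}
\item[(i)] the first $j$ rounds have $\simeq hj$ openings;
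\item[(ii)] up to slot $t$ there are $\simeq c\,C(t)$ idle receptions;
\item[(iii)] up to slot $t$, late rounds have $\simeq hp_1(t - C(t))$ openings.
\end{enumerate}
\end{clm}

\begin{proof}
We apply Section~\ref{subsec:lln}, from which (i) is immediate. Within each slot, reveal the channel of $U_2$ first. We then know whether the slot is clear before learning whether $U_1$ receives it. So $\simeq (1-p_1)C(t)$ clear slots fail to end their round, and each is followed by a reception of $U_2$ with probability $p_2$. This gives (ii). Likewise $\simeq p_1(t-C(t))$ rounds are late, and each has an opening with probability $h$. This gives (iii).
\end{proof}

\subsection{Trade-off for the Secondary User}
\label{subsec:tradeoff}

Under the priority scheme $U_1$ decodes $s_k$ at the end of round $k$, so $\tau_1 = \sigma_1 = p_1$. No packet beyond $s_{r_1}$ has been sent at any time. Hence
\begin{equation}
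r_1(t) \simeq p_1 t, \qquad R_2(t) \lesssim p_1 t. \label{eqn:cap}
\end{equation}

\begin{clm}[Three Balances]
\label{clm:balance}
Under the priority scheme,
\begin{align}
R_2(t) &\simeq p_2 t - c\,C(t), \label{eqn:rank}\\
S_2(n) &\simeq R_2(n) - hp_1\big(n - C(n)\big), \label{eqn:bursts}\\
r_2(n) &\simeq R_2(n) - h\big(p_1 n - r_2(n)\big). \label{eqn:front}
\end{align}
\end{clm}

\begin{proof}
The opening of round $k$ gives $U_2$ the new packet $s_k$, and is a burst exactly when the round is not late. Each further reception in the round gives $s_{r_2}$, and is a burst, as long as $r_2 < k$. Once $r_2 > k$, the remaining receptions are idle and give nothing.

So $R_2$ counts the receptions that are not idle, and $S_2$ counts those among them that do not open a late round. The packets held by $U_2$ are $s_1, \dots, s_{r_2-1}$ and the openings of rounds $r_2, \dots, r_1$. By Claim~\ref{clm:counts}, these three statements give \eqref{eqn:rank}--\eqref{eqn:front}.
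\end{proof}

It remains to find $R_2(n)$ and $C(n)$. Put $p = \min(p_1,p_2)$. Then
\begin{equation}
R_2(n) \lesssim pn, \qquad c\,C(n) \lesssim (p_2 - p)n. \label{eqn:two}
\end{equation}
The first bound follows from \eqref{eqn:cap} and \eqref{eqn:rank}. The second is trivial if $C(n)=0$. Otherwise let $t \le n$ be the last clear slot. Then $R_2(t) \ge r_2(t) - 1 \ge r_1(t-1) \simeq p_1 t$, and \eqref{eqn:rank} gives
\[
c\,C(n) = c\,C(t) \lesssim (p_2 - p_1)t \le (p_2-p)n.
\]

By \eqref{eqn:rank}, the left sides in \eqref{eqn:two} add up to $\simeq p_2 n$, as do the right sides. So both bounds are tight, and \eqref{eqn:bursts} and \eqref{eqn:front} yield
\begin{equation}
\rho_2 = p, \quad \sigma_2 = p - hp_1 \frac{\min(b,c)}{c}, \quad \tau_2 = \frac{p - hp_1}{1-h}. \label{eqn:unified}
\end{equation}
Here we used $p_2 - p_1 = c - b$. Since $1-d = p_1 + c = p_2 + b$, these are the values in Theorem~\ref{thm:main}.

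\subsection{Optimality among Linear Codes}

Now take any linear code with $\sigma_1 = p_1$. Call a slot \emph{good} if its combination, when received, lets $U_1$ decode $s_{r_1}$, and \emph{bad} otherwise. Let $m$ be the number of bad slots among the first $n$. Goodness is decided before the erasures of the slot, so $S_1(n) \simeq p_1(n-m)$, and $m/n \to 0$ in probability. In this subsection we consider only the first $n$ slots, and let $\simeq$ and $\lesssim$ also absorb errors $O(m)$.

Let $k_j$ be the value of $r_1$ at the start of round $j$, with $k_0 = 0$. Every good slot received by $U_1$ increases $r_1$, and $r_1 \le R_1+1$. So $j - m \le k_j \le j$ and $r_1(t) \simeq p_1 t$. Let $B$ be the span of the $m$ bad combinations, and put
\[
L_k = B + \spn{s_1, \dots, s_k}.
\]
Call the opening of round $j$ \emph{proper} if $k_j > k_{j-1}$ and its combination lies outside $L_{k_j - 1}$.

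\begin{clm}[Structure of the Code]
\label{clm:structure}
Every combination sent in round $j$ lies in $L_{k_j}$, and all but at most $3m$ openings are proper.
\end{clm}

\begin{proof}
A bad combination lies in $B$. A good combination $x$ in round $j$ satisfies $V_1 + \spn{x} = V_1 + \spn{s_{k_j}}$, where $V_1$ is spanned by combinations from earlier rounds. The first assertion follows by induction.

Since $\dim L_0 \le m$ and $\dim L_k \ge k$ for all $k$, at most $m$ indices $k$ have $s_k \in L_{k-1}$. Discard the at most $m$ rounds that directly follow a bad slot. The others have $k_j > k_{j-1}$, so their values $k_j$ are distinct. Discard at most $m$ more with $s_{k_j} \in L_{k_j-1}$, and at most $m$ whose opening is bad. For a remaining opening $x$ we have $V_1 \subseteq L_{k_j-1}$, whereas $V_1 + \spn{x}$ contains $s_{k_j} \notin L_{k_j-1}$. Hence $x \notin L_{k_j-1}$.
\end{proof}

In particular $V_2 \subseteq L_{r_1}$, so \eqref{eqn:cap} holds. We check that each of the three balances holds with $\lesssim$ in place of $\simeq$.

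\emph{Balance \eqref{eqn:rank}.} Before an idle reception in round $j$ we have $r_2 > k_j$, so the combination lies in $L_{k_j} \subseteq B + V_2$. Therefore $R_2 \le \dim(B+V_2)$ is at most $m$ plus the number of receptions that are not idle. Apply Claim~\ref{clm:counts}(ii).

\emph{Balance \eqref{eqn:bursts}.} Before a proper opening of a late round $j$ we have $r_2 \le k_{j-1} < k_j$, so $V_2 + \spn{s_{r_2}} \subseteq L_{k_j-1}$. The opening lies outside this space, so it is innovative but is not a burst. Every burst is innovative. Apply Claim~\ref{clm:counts}(iii).

\emph{Balance \eqref{eqn:front}.} Write $r = r_2(n)$. The proper openings of rounds $j \ge r+m$ lie in $L_{k_j} \setminus L_{k_j-1}$ for distinct $k_j \ge r$. Together with $s_1, \dots, s_{r-1}$ they are therefore linearly independent in $V_2(n)$. By Claim~\ref{clm:counts}(i) they number $\gtrsim h(p_1 n - r)$.

The derivation of \eqref{eqn:two} used only \eqref{eqn:cap} and the $\lesssim$ half of \eqref{eqn:rank}, so \eqref{eqn:two} holds too. The right sides of \eqref{eqn:bursts} and \eqref{eqn:front} are nondecreasing in $R_2(n)$ and $C(n)$, and $h<1$. Hence the values in \eqref{eqn:unified} are upper bounds for the code. This completes the proof of Theorem~\ref{thm:main}. \hfill $\square$

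\subsection{Comparison with the Published Formulas}

For $p_2 \ge p_1$, \eqref{eqn:main} agrees with \cite[(18)--(19)]{jkw}. For $p_2 < p_1$, that paper states $\tau_2 = p_2$ and $\sigma_2 = p_2(1-p_1)/(2-p_1)$. Both exceed the optimum in Theorem~\ref{thm:main}. For example, at $(p_1,p_2) = (\frac12,\frac14)$ they give $(\frac14,\frac1{12})$, while the true pair is $(\frac1{12},\frac1{20})$.

There are two causes. First, \cite{jkw} equates $\tau_2$ with $\rho_2$. Its value $\min(p_1,p_2)$ is correct for $\rho_2$, but when $p_2<p_1$ the number of decoded packets awaiting delivery grows linearly, and $\tau_2 < \rho_2$. Second, the steady-state ratio \cite[(13)]{jkw} is applied to a transient chain, for which it does not hold.

\section{Greedy Coding for Both Users}
\label{sec:greedy}

Let $r_{\max}$ and $r_{\min}$ be the larger and smaller of $r_1, r_2$. A user with $r_i = r_{\max}$ is a \emph{leader}, and otherwise it is the \emph{lagger}.

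\begin{defn}[Greedy Scheme \cite{jkw}]
The source sends $s_{r_{\max}} \xor s_{r_{\min}}$ if there is a lagger and it holds $s_{r_{\max}}$. In every other slot it sends $s_{r_{\max}}$.
\end{defn}

Every reception decodes one new packet, so $\rho_i = p_i$, and $D = R_1 - R_2$ is a random walk that steps up with probability $b$ and down with probability $c$. No packet beyond $s_{r_{\max}}$ has been sent, so a leader holds exactly $r_{\max}-1$ packets and a lagger at most that many. Thus $D > 0$ implies $r_1 > r_2$.

\begin{clm}[Performance of Greedy Coding]
If $p_1 > p_2$, the greedy scheme attains the values in Theorem~\ref{thm:main}. It is therefore optimal for $U_1$, and optimal for $U_2$ among linear codes with $\sigma_1 = p_1$. The case $p_2 > p_1$ is symmetric. If $p_1 = p_2$, neither smoothness index exists.
\end{clm}

\begin{proof}
If $p_1 > p_2$, then almost surely $D>0$ from some slot on, and from then on the greedy and priority rules coincide. The description in the proof of Claim~\ref{clm:balance} holds for all but finitely many rounds, so Section~\ref{subsec:tradeoff} applies unchanged.

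Let $p_1 = p_2$. For a random walk whose steps have mean zero and finite positive variance, the fraction of time spent above zero converges in distribution to the arcsine law on $[0,1]$ \cite{erdos_kac}. So for each $\epsilon > 0$, with probability bounded away from zero, $U_1$ leads in all but $\epsilon n$ of the first $n$ slots, and then $S_1(n) \gtrsim (p_1 - \epsilon)n$. If $\sigma_1$ exists it must equal $p_1$, and by symmetry $\sigma_2 = p_2$. This contradicts Theorem~\ref{thm:main}.
\end{proof}

The weaker user's value corrects the one in \cite[(24)]{jkw}. We make no comparison with codes that give up some of the stronger user's smoothness.

\section{Trade-offs of the $(N,M)$ Codes}
\label{sec:general}

In terms of $D=R_1-R_2$, the remaining codes of \cite{jkw} are as follows.

\begin{defn}[$(N,M)$ Code]
Fix finite $N, M \ge 1$. The source sends $s_{r_2}$ when $D = N$, sends $s_{r_1}$ when $D = -M$, and follows the greedy rule otherwise.
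\end{defn}

The facts about leaders above still hold. Now $D$ alone is a birth--death chain on $\{-M, \dots, N\}$. Its stationary law $\mu$ has $\mu_i \propto (b/c)^i$ for $-M < i < N$, with $p_2\mu_N = b\mu_{N-1}$ and $p_1\mu_{-M} = c\mu_{1-M}$.

\begin{clm}[Performance of $(N,M)$ Codes]
We have $\tau_1 = \tau_2 = p_1(1-\mu_N)$. If $N = 1$ then $\sigma_2 = \tau_2$, and if $N \ge 2$ then
\[
\sigma_2 = \tau_2 - hp_2(\mu_1 + \dots + \mu_N).
\]
Exchanging the users gives $\sigma_1$.
\end{clm}

\begin{proof}
A reception of $U_1$ is innovative unless $D = N$, and $D$ is bounded. So $\rho_1 = \rho_2 = p_1(1-\mu_N)$. When $0 \le D < N$ we have $R_1 = r_{\max}-1$, so a reception leaves $U_1$ with every packet sent so far. The same holds for $U_2$ when $-M < D \le 0$. Hence a slot received by both at $D=0$ leaves $r_i - 1 = R_i$ for both. Such slots have limiting frequency $a\mu_0 > 0$, so the gaps between them are $o(n)$, and $\tau_i = \rho_i$.

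Call the system \emph{exposed} if $0 < D < N$ and $U_2$ lacks $s_{r_1}$. The innovative receptions of $U_2$ that are not bursts are exactly those made while exposed. There are none if $N=1$, so let $N \ge 2$. Consider a slot that reaches someone and ends with $0<D<N$. If it starts below $N$, it ends exposed exactly when $U_1$ receives it. If it starts at $N$, it ends exposed, because $N$ was entered by a reception of $U_1$ and only $s_{r_2}$ has been sent since. So the slots that reach someone and end exposed have frequency
\[
\sum_{i=1}^{N-1} (a\mu_i + b\mu_{i-1}) + p_2\mu_N = p_2 \sum_{i=1}^{N} \mu_i .
\]
After each of them, the next slot that reaches anyone reaches $U_2$ with probability $h$. Apply Section~\ref{subsec:lln}.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclu}

The secondary user loses in two ways: its receptions are idle after it catches up, and the opening of a round is out of order when it has not caught up. Both losses are determined by the number of clear slots, which is fixed by conservation of receptions. This gives the optimal trade-off among linear codes that serve the primary user optimally, for two independent channels. We have not treated correlated erasures, more than two users, or the time-sharing and randomized mixtures of $(N,M)$ codes discussed in \cite{jkw}.

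\end{document}
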